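\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\begin{frontmatter}

\title{Characterization of the Parent Distribution by a Sukhatme--R\'enyi Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The law of an order statistic always determines the parent distribution. We ask
whether its Sukhatme--R\'enyi counterpart $X_{n-k+1}/(n-k+1)+\dots+X_n/n$ does the
same. Consider parents whose characteristic function vanishes on no interval. A
finite mean suffices exactly when $k\le2$, or $k=n$ and $n\le18$ or $n=20,21,28$.
A finite variance suffices exactly when $k=1,2,n-1,n$ or $(k,n)=(3,5)$. For
$k\ge3$ the order of the moment required grows linearly with $n-k$. For
non-negative parents a finite mean always suffices, and we find the exact
trade-off between moments and the decay of the lower tail. The proofs locate
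zeros of blocks of the zeta series; the list for $k=n$ comes from a theorem of
Platt and Trudgian.
\end{abstract}

\begin{keyword}
characterization\sep Sukhatme--R\'enyi decomposition\sep linear forms\sep
partial sums of the zeta function
\MSC[2020] 62E10\sep 62G30\sep 60E10\sep 11M41
\end{keyword}

\end{frontmatter}

\section{Introduction and Main Results}

Many characterizations of the exponential distribution start from the
Sukhatme--R\'enyi decomposition
\begin{equation}\label{SR}
X_{k:n}\eqd S_{k,n}(X):=\sum_{j=m}^{n}\frac{X_j}{j},\qquad m:=n-k+1,
\end{equation}
which holds for the $k$th order statistic of a random sample $X_1,\dots,X_n$ from
an exponential parent $X$. Under analyticity assumptions on the density, converses
were proved by Arnold and Villase\~nor (2013) for $k=n=2$, by Yanev and
Chakraborty (2016) for $k=n$, and by Milo\v{s}evi\'c and Obradovi\'c (2016) for
other ranks as well. The sums $S_{k,n}$ are also the random translators in the
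main theorem of Yanev and Chakraborty (2016) and in Aleksi\'c et al.\ (2026).

These papers ask when the two sides of (\ref{SR}) have the same law. We ask whether
they carry the same information about an arbitrary parent. The law of $X_{k:n}$
always determines the cdf $F$ of $X$. Does the law of $S_{k,n}(X)$?

Say that $S_{k,n}$ \emph{determines} $X$ if $S_{k,n}(Y)\eqd S_{k,n}(X)$ implies
$Y\eqd X$, with nothing assumed about the real random variable $Y$. Call $X$
\emph{regular} if its characteristic function $\phi_X$ does not vanish identically
on any interval. Non-negative and infinitely divisible variables are regular. For
$k\ge2$, some non-regular parents with all moments finite are not determined (see
Section~6).

Since Linnik's work, equally distributed linear forms have been studied through
the zeros of exponential sums (cf.\ Kagan et al., 1973, Chapter~2). Belomestny
(2003) gave analytic conditions, in general unimprovable, under which a linear form
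with positive coefficients determines the law of its summands. Jacobsen et al.\
(2009) used such zeros to decide when regular variation passes from a weighted sum
to its terms. Here the relevant function and abscissa are
\[
D(s):=\sum_{j=m}^{n}j^{-s},\qquad \psi=\psi_{k,n}:=\sup\{\re s:\ D(s)=0\},
\]
with $\psi_{1,n}:=0$. The case $k=n$ goes back to Tur\'an's (1948) approach to the
Riemann hypothesis. Completing work of Tur\'an, Spira and Monach, Platt and
Trudgian (2016, Theorem~1.1) proved, with computer assistance, that
\begin{equation}\label{PT}
\psi_{n,n}\le1\quad\Longleftrightarrow\quad
n\in\mathcal N:=\{1,2,\dots,18,20,21,28\}.
\end{equation}

We add to this work in three ways. (i) We decide whether $\psi_{k,n}\le1$ for all
remaining pairs $(k,n)$, and whether $\psi_{k,n}\le2$ for all pairs. This gives
complete lists for the mean and for the variance. (ii) For non-negative parents we
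show that the threshold $\psi$ is no longer the right one, and we find its
replacement, which involves the lower tail. (iii) We show that the ambiguity
present for $k=n\ge29$ disappears in the limit $n\to\infty$.

\medskip
{\bf Theorem 1.} Let $1\le k\le n$.

(i) $S_{k,n}$ determines every regular parent if and only if $k\le2$.

(ii) $S_{k,n}$ determines every regular parent with finite mean if and only if
$k\le2$ or $k=n\in\mathcal N$.

(iii) $S_{k,n}$ determines every regular parent with finite variance if and only if
$k\in\{1,2,n-1,n\}$ or $(k,n)=(3,5)$.

(iv) The least $p\ge0$ such that $S_{k,n}$ determines every regular parent with
$E|X|^p<\infty$ is $\psi_{k,n}$. As $n-k\to\infty$, uniformly in $k\ge3$,
\begin{equation}\label{asym}
\psi_{k,n}=(\lambda_k+o(1))(n-k),\qquad\text{where }\lambda_k>0\text{ solves }
\sum_{l=1}^{k-1}e^{-l\lambda_k}=1 .
\end{equation}

\medskip
The numbers $\lambda_k$ increase from $\lambda_3=\log\frac{1+\sqrt5}{2}$ to
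$\lambda_\infty=\log2$. Thus the sum corresponding to the median of a large sample
requires a moment of order about $(n\log2)/2$.

For a non-negative parent and $\gamma>0$, consider the lower tail condition
\begin{equation}\label{low}
F(x)\ge\exp(-Cx^{-\gamma})\quad\text{for some $C$ and all small }x>0 .
\end{equation}

{\bf Theorem 2.} Let $1\le k\le n$, $p\ge0$ and $\gamma>0$.

(i) $S_{k,n}$ determines every non-negative parent with $EX^p<\infty$ if and only
if $p\ge\min\{\psi,1\}$.

(ii) $S_{k,n}$ determines every non-negative parent satisfying $EX^p<\infty$ and
(\ref{low}) if and only if $p\ge\min\{\psi,\gamma/(1+\gamma)\}$.

(iii) A non-negative parent satisfying (\ref{low}) for every $\gamma>0$ is
determined, with no moment assumption.

\medskip
Outside the list in Theorem~1(ii), the two thresholds are simply $1$ and
$\gamma/(1+\gamma)$. Part (iii) covers every density on $[0,\infty)$ that is
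continuous and positive at $0$, hence the whole class considered by Yanev and
Chakraborty (2016).

If $E|X|<\infty$, the three-series theorem shows that $S_{n,n}(X)$ converges after
centering. For an exponential parent the limit is a Gumbel variable.

\medskip
{\bf Theorem 3.} Let $X$ be regular. Suppose that, for some constants $b_j$ and
$b_j'$, the series $\sum_{j\ge1}(X_j/j-b_j)$ and $\sum_{j\ge1}(Y_j/j-b'_j)$
converge in distribution to the same limit. Then $Y\eqd X+c$ for a constant $c$.

\medskip
Smoothness of the densities does not remove the exceptions in Theorem~1(ii).

\medskip
{\bf Corollary.} There exist two different laws with finite means, positive entire
densities and positive characteristic functions for which
\[
X_1+\frac12X_2+\dots+\frac1nX_n\eqd Y_1+\frac12Y_2+\dots+\frac1nY_n
\]
if and only if $n=19$, $22\le n\le27$, or $n\ge29$.

\medskip
Section~2 collects three lemmas. Section~3 reduces the theorems to six steps, which
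are carried out in Section~4. The lemmas are proved in Section~5, and Section~6
contains some remarks.

\section{Preliminaries}

The case $k=1$ is trivial, so let $k\ge2$. The first lemma is a variant of the
absence of ``small solutions'' for linear delay equations (cf.\ Henry, 1970).

\medskip
{\bf Lemma 1.} Let $0<T\le\infty$, and let $h:[0,T)\to\mathbb C$ be continuous with
\begin{equation}\label{fe}
\sum_{j=m}^nh(t/j)=0,\qquad 0\le t<T .
\end{equation}
Then either $h=0$ on $[0,T/m)$, or there are a zero $\rho$ of $D$ and $c>0$ such
that
\begin{equation}\label{growth}
\max_{0\le u\le t}|h(u)|\ge c\,t^{\re\rho},\qquad 0<t<T .
\end{equation}

The second lemma belongs to the circle of ideas of Linnik and Belomestny, and we
claim no novelty for its principle. We prove it because we need this exact form,
including the case $p=\psi$.

\medskip
{\bf Lemma 2.} Let $p\ge0$. If $p\ge\psi$, then $S_{k,n}$ determines every regular
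parent with $E|X|^p<\infty$. If $p<\psi$, there are two different parents with
finite $p$th absolute moments, positive densities and positive characteristic
functions for which $S_{k,n}$ has the same law. When $1\le p<\psi$, both densities
can be taken entire.

\medskip
The third lemma detects zeros. For a prime $q$, let $v_q(j)$ be the exponent of $q$
in $j$. For a vector $z=(z_q)$ indexed by the primes $q\le n$, put
\[
Q(s,z):=\sum_{j=m}^nj^{-s}\prod_qz_q^{v_q(j)},\qquad
\mathbb T:=\{z:\ |z_q|=1\text{ for all }q\}.
\]
Given an integer linear combination $v$ of the functions $v_q$, put
\[
P_\sigma(w):=\sum_{j=m}^nj^{-\sigma}w^{v(j)} .
\]

{\bf Lemma 3.} (i) If $Q(s_0,z)=0$ for some $z\in\mathbb T$, then $D$ has zeros with
real parts arbitrarily close to $\re s_0$.

(ii) For real $\sigma$, each of the following conditions implies $\psi>\sigma$.
\begin{itemize}
\item[(A)] $v(m)$ is odd and $P_\sigma(-1)>0$.
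\item[(B)] $v(m)\ne0$ and $\re P_\sigma(w)>0$ whenever $|w|=1$.
\item[(C)] $v=v_q$, $v(m)>v(j)$ for $m<j\le n$, and $P_\sigma(0)>m^{-\sigma}$.
\end{itemize}

(iii) If (A) or (B) holds with $v=v_q$ for $n=n_0$, and $q\nmid n_0+1$, then it
holds, with the same $m$ and $\sigma$, for all $n\ge n_0$.

\medskip
Part (i) is Bohr's classical principle, the standard tool for $k=n$.

\section{Outline of the Proofs of the Theorems}

In Steps 1--4 we assume $k\ge3$, that is, $n\ge m+2$.

\smallskip
{\bf Step 1:} Show that $\psi\le2$ if $m\le2$ or $(m,n)=(3,5)$.

\smallskip
{\bf Step 2:} Show that $\psi>2$ in all other cases, and that $\psi>1$ whenever
$m\ge2$.

\smallskip
{\bf Step 3:} Show that $\psi>0$ and that the real parts of the zeros of $D$ are
dense in $[0,\min\{\psi,1\}]$. For $m=1$ this is contained in Mora (2013).

\smallskip
{\bf Step 4:} Prove (\ref{asym}). An analogous limit for the leftmost zeros of
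$\sum_{j\le n}j^{-s}$ is due to Balazard and Vel\'asquez Casta\~n\'on (2009).

\smallskip
{\bf Step 5:} Prove the following two statements.

(a) If a non-negative parent $X$ is not determined, then $D$ has a zero with real
part $\beta\in(0,1)$ such that $EX^\beta=\infty$, and $\beta\le\gamma/(1+\gamma)$
for every $\gamma$ for which (\ref{low}) holds.

(b) If $D$ has a zero with real part $\beta\in(0,1)$, then there is an undetermined
non-negative parent which has finite moments of all orders in $[0,\beta)$ and
satisfies (\ref{low}) whenever $\gamma/(1+\gamma)\ge\beta$.

\smallskip
{\bf Step 6:} Prove Theorem~3 by sieving the infinite version of (\ref{fe}).

\medskip
For $k=2$ the zeros of $D$ lie on the imaginary axis, so $\psi=0$. Hence Theorem~1
follows from Lemma~2, Steps 1--4 and (\ref{PT}). The Corollary follows from Lemma~2
with $p=1$ and (\ref{PT}). Step~5(a) gives Theorem~2(iii) and the sufficiency in
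Theorem~2(i),(ii). If $p$ is below the threshold in (i) or (ii), then $k\ge3$, and
Step~3 provides a zero with real part strictly between $p$ and that threshold.
Step~5(b) then gives the necessity.

\section{Proofs of Steps 1--6}

\subsection{Proof of Step 1}

Let $\re s\ge2$. For $m=1$ and for $(m,n)=(3,5)$ the first term of $D(s)$ dominates
the others, because $\sum_{j\ge2}j^{-2}<1$ and $(3/4)^2+(3/5)^2<1$. For $m=2$ and
$n\ge4$,
\[
(2^s-1)D(s)=1+\sum_{\substack{3\le j\le n\\ j\text{ odd}}}\Big(\frac2j\Big)^s
-\sum_{\substack{n<j\le 2n\\ j\text{ even}}}\Big(\frac2j\Big)^s .
\]
Since $x^{-2}$ is convex and decreasing,
\[
\sum_{\substack{n<j\le 2n\\ j\text{ even}}}j^{-2}
\le\frac12\int_n^{2n+1}\frac{dx}{x^2}
=\frac{n+1}{2n(2n+1)}\le\frac1{2(n+2)}
\le\sum_{\substack{j>n\\ j\text{ odd}}}j^{-2}.
\]
Therefore $|(2^s-1)D(s)-1|\le4(\pi^2/8-1)<1$, and $D(s)\ne0$.

\subsection{Proof of Step 2}

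Whenever we name a value $n_0$, Lemma~3(iii) extends the conclusion to all
$n\ge n_0$.

Take first $\sigma=1$. For $m=2$, condition (A) holds with $v_2$ and $n_0=4$, since
$-\frac12+\frac13+\frac14>0$. For $(m,n)=(3,5)$ it holds with $v_3$, since
$-\frac13+\frac14+\frac15>0$.

Now let $\sigma=2$, $m\ge3$ and $(m,n)\ne(3,5)$. Put $u_l:=(1+l/m)^{-2}$, so that
$m^2P_2(w)=\sum_{l=0}^{k-1}u_lw^{v(m+l)}$. For $l\ge1$, $u_l$ increases with $m$.
Evaluation at the smallest $m$ gives
\begin{equation}\label{u}
\begin{gathered}
u_1+u_2>1\quad(m\ge4),\qquad u_1+u_3>u_1+u_4>1\quad(m\ge6),\\
u_3+\tfrac12u_4>1\quad(m\ge16).
\end{gathered}
\end{equation}

Suppose $n=m+2$, so that $m\ge4$. If $m$ has an odd prime factor $q$, take $v=v_q$.
Otherwise $m+2$ is twice an odd number and has an odd prime factor $q$; take
$v=v_q(m+2)\,v_2-v_q$. In both cases $v(m)\ne0=v(m+1)=v(m+2)$, and (B) follows from
(\ref{u}). If $m$ has a prime factor $q\ge5$, this argument with $n_0=m+2$ covers
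every $n$. We may therefore assume that $n\ge m+3$ and that $m$ has no prime
factors other than 2 and 3. Four cases remain.

\smallskip
(a) Let $3\mid m$ and $m\ge6$. Condition (B) holds with $v_3$ and $n_0=m+4$, because
$-1+u_1+u_2-u_3+u_4>0$. Let $n=m+3$. If $9\mid m$, then (C) holds with $q=3$. If
$4\mid m$, then (C) holds with $q=2$. Otherwise $m=6$, and (A) holds with $v_3$,
since $-1+u_1+u_2+u_3>0$.

\smallskip
(b) Let $m\ge8$ be a power of 2. For $m+3\le n\le m+5$, (C) holds with $q=2$. For
$m=8$, (A) holds with $v_2$ and $n_0=12$, since
\[
-\tfrac1{64}+\tfrac1{81}-\tfrac1{100}+\tfrac1{121}+\tfrac1{144}>0.0019 .
\]
For $m\ge16$ take $v_2$ and $n_0=m+6$. Using $u_2+u_6\ge2u_4$ and
$2\cos\theta+\cos2\theta\ge-3/2$, we obtain (B) from
\begin{align*}
m^2\re P_2(e^{i\theta})&\ge-1+u_1+u_3+u_5+(u_2+u_6)\cos\theta+u_4\cos2\theta\\
&\ge(u_1-u_2)+(u_5-u_6)+(u_3+\tfrac12u_4-1)>0 .
\end{align*}

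(c) Let $m=3$. For $n=6,7,8$, (A) holds with $v=v_2+v_3$, since
$-\frac19+\frac1{16}+\frac1{25}+\frac1{36}>0$ and $\frac1{49}>\frac1{64}$. It also
holds with $v_3$ and $n_0=9$, since
\[
-\tfrac19+\tfrac1{16}+\tfrac1{25}-\tfrac1{36}+\tfrac1{49}+\tfrac1{64}+\tfrac1{81}
>0.011 .
\]

(d) Let $m=4$. For $n=7,8$, (B) holds with $v=v_2-v_3$, since
$\frac1{25}+\frac1{36}+\frac1{49}>\frac1{16}+\frac1{64}$. For $n=9,10$ take $v_2$
and write $x=\cos\theta$. Then
\[
\re P_2(e^{i\theta})=\Big(\frac1{25}+\frac1{49}+\frac1{81}-\frac1{16}\Big)
+\Big(c_n-\frac3{64}\Big)x+\frac{x^2}{8}+\frac{x^3}{16},
\]
where $c_9=\frac1{36}$ and $c_{10}=\frac1{36}+\frac1{100}$. This is at least
$0.01-0.02|x|+x^2/16$, which is positive. So (B) holds for $n=9$ and for $n_0=10$.

\subsection{Proof of Step 3}

Fix $0<\sigma<1$ and suppose that $Q(z):=Q(\sigma,z)$ has no zero on $\mathbb T$. We
shall show that $\psi\le\sigma$. By Lemma~3(i), this proves the density statement.

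Let $\nu_q$ be the number of zeros of $z_q\mapsto Q(z)$ in the unit disc, the other
coordinates being on the unit circle. By the argument principle, $\nu_q$ does not
depend on those coordinates. Setting them equal to 1, we see that $\nu_q=0$ if
\begin{equation}\label{dom}
\sum_{m\le j\le n,\ q\nmid j}j^{-\sigma}>\sum_{m\le j\le n,\ q\mid j}j^{-\sigma}.
\end{equation}
If $q\nmid m$, then (\ref{dom}) follows by pairing each multiple $j$ of $q$ with
$j-1$. Let $q$ be odd and $q\mid m$. Then $m\ge3$, and $\frac34+\frac37>1$ gives
$(m+1)^{-\sigma}+(m+4)^{-\sigma}>m^{-\sigma}$. Hence (\ref{dom}) holds for $n=m+2$
and for $n=m+4$. Pairing the later multiples as before, we get it for all $n$ if
$q\ge5$, and for $n\ne m+3$ if $q=3$.

Thus at most one $\nu_q$ is non-zero, unless $6\mid m$ and $n=m+3$. We rule out this
last case. There, $m+1$ is coprime to $m$, $m+2$ and $m+3$. Also, $(m+2)/m$ and
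$(m+3)/m$ are different fractions of the form $(d+1)/d$, and such a fraction is
never a proper power of a rational number. So the three ratios $(m+l)/m$, $l=1,2,3$,
are multiplicatively independent. Consequently the arguments of the last three
terms of $Q$, relative to the first, can be prescribed freely on $\mathbb T$. The
largest of the four moduli is less than the sum of the others, so $Q$ vanishes
somewhere on $\mathbb T$, contrary to our assumption.

Choose, then, a prime $r\le n$ such that $\nu_q=0$ for $q\ne r$. We claim that
\begin{equation}\label{poly}
Q(z)\ne0\qquad\text{if }|z_r|=1\text{ and }|z_q|\le1\text{ for }q\ne r .
\end{equation}
Indeed, suppose $Q$ has no zeros when some coordinates range over the closed disc
and the rest over the circle. Let $z_q$, $q\ne r$, be one of the latter. The number
of zeros in $|z_q|<1$ is continuous in the other coordinates, whose range is
connected, so it equals $\nu_q=0$. Hence $z_q$ may also range over the disc.
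Induction gives (\ref{poly}).

By (\ref{poly}), $\log|Q|$ is harmonic in each $z_q$, $q\ne r$. Its mean over
$\mathbb T$ is therefore unchanged if we set these coordinates equal to 0. What
remains of $Q$ is $\sum_{m\le r^e\le n}(r^{-\sigma}z_r)^e$, a sum which is not empty
by (\ref{poly}). If $b$ is its least exponent, the sum is $(r^{-\sigma}z_r)^b$ times
a polynomial with constant term 1 and no zeros in the closed unit disc. So the mean
of $\log|Q|$ equals $-\sigma\log r^b\le-\sigma\log m$.

We now use Jessen's theorem (cf.\ Jessen and Tornehave, 1945). For a non-zero
exponential sum $G$ with real exponents, the limit
\[
J(\tau):=\lim_{U\to\infty}\frac1{2U}\int_{-U}^U\log|G(\tau+it)|\,dt
\]
exists and is convex in $\tau$, and it is linear on an open interval if and only if
$G$ has no zeros in the corresponding strip. Take $G(s)=m^sD(s)$. Then
$J(\tau)\to0$ as $\tau\to\infty$, so $J$ is non-increasing and non-negative. By the
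Kronecker--Weyl theorem, $J(\sigma)$ is $\sigma\log m$ plus the mean just computed,
whence $J(\sigma)\le0$. Thus $J=0$ on $[\sigma,\infty)$, and $\psi\le\sigma$.

It remains to show that $\psi>0$, and by Step~2 we may take $m=1$. If $Q$ has no zero
on $\mathbb T$, then all $\nu_q$ vanish, and the proof of (\ref{poly}) shows that $Q$
has no zero on the closed polydisc. Let $q$ be the largest prime up to $n$. It is
odd, and $q>n/2$ by Bertrand's postulate. Put $z_q=-1$ and set the coordinates of all
other odd primes equal to 0. We obtain a non-constant polynomial in $z_2$ with
constant term $1-q^{-\sigma}$ and leading coefficient at least $n^{-\sigma}$. For
small $\sigma>0$ it has a zero in the unit disc. For such $\sigma$, therefore, $Q$
must vanish somewhere on $\mathbb T$, and Lemma~3(i) gives $\psi\ge\sigma>0$.

\subsection{Proof of Step 4}

It suffices to show that $\psi/m\to\lambda_\kappa$ along every sequence with
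$m\to\infty$ and $k\to\kappa\in\{3,4,\dots,\infty\}$. If $\re y\ge\varepsilon$ and
$m\ge m_0>1/\varepsilon$, then $|(1+l/m)^{-my}|\le(1+l/m_0)^{-m_0\varepsilon}$,
which is summable in $l$. Hence
\begin{equation}\label{lim}
\sum_{l=1}^{k-1}\Big(1+\frac lm\Big)^{-my}\longrightarrow
\sum_{1\le l<\kappa}e^{-ly}
\end{equation}
locally uniformly in $\re y>0$. For real $y>\lambda_\kappa$ the limit is less than 1,
so eventually the first term of $D$ dominates throughout $\re s\ge my$. This gives
$\limsup\psi/m\le\lambda_\kappa$.

Let $q^a$ be the largest prime power dividing $m$; it tends to infinity with $m$.
Take $z_q=e^{\pi i/a}$ and all other coordinates equal to 1. The term $j=m$ of $Q$
then has the factor $-1$. For fixed $l\ge1$ and $q^a>l$,
\[
\frac{v_q(m+l)}{a}=\frac{v_q(l)}{a}\le\frac{\log l}{\log q^a}\longrightarrow0,
\]
so the factor of the term $j=m+l$ tends to 1. As in (\ref{lim}), $m^{my}Q(my,z)$
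converges locally uniformly to $-1+\sum_{1\le l<\kappa}e^{-ly}$. By Hurwitz's theorem
it has a zero tending to $\lambda_\kappa$. Lemma~3(i) gives
$\liminf\psi/m\ge\lambda_\kappa$.

\subsection{Proof of Step 5}

(a) Let $X\ge0$, and let $Y$ have a different law with
$S_{k,n}(Y)\eqd S_{k,n}(X)$. The left endpoint of the support of $S_{k,n}(Y)$ is
$D(1)$ times that of $Y$. So $X$ and $Y$ have the same finite left endpoint.
Subtracting it, we may assume that it is 0; under (\ref{low}) it is 0 already.

The function $\Lambda_X(t):=-\log Ee^{-tX}$ is non-negative and non-decreasing on
$[0,\infty)$, and so is $\Lambda_Y$. Moreover,
\[
\sum_{j=m}^n\Lambda_X(t/j)=\sum_{j=m}^n\Lambda_Y(t/j),\qquad t\ge0 .
\]
It follows that $\Lambda_Y\le k\Lambda_X$. Hence $h:=\Lambda_X-\Lambda_Y$ is a
non-zero solution of (\ref{fe}) with $T=\infty$, and $|h(u)|\le k\Lambda_X(t)$ for
$u\le t$. By Lemma~1, the real part $\beta$ of some zero of $D$ satisfies
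\begin{equation}\label{both}
\Lambda_X(t)\ge c\,t^\beta\qquad\text{for all }t>0,
\end{equation}
with $c>0$. We use (\ref{both}) at both ends of the half-line.

For every $x>0$ we have $\Lambda_X(t)\le tx-\log F(x)$. Thus $\Lambda_X(t)=o(t)$ as
$t\to\infty$, and $\beta<1$. Under (\ref{low}), the choice $x=t^{-1/(1+\gamma)}$
gives $\beta\le\gamma/(1+\gamma)$. Since $\Lambda_X(t)\to0$ as $t\to0$, we have
$\beta>0$. Finally, $(1-e^{-tx})t^{-\beta}$ is at most $x^\beta$ and tends to 0 with
$t$. If $EX^\beta$ were finite, dominated convergence would give
$\Lambda_X(t)=o(t^\beta)$ as $t\to0$, contradicting (\ref{both}).

(b) Let $D(\rho)=0$ and $\beta=\re\rho\in(0,1)$. We use the log-periodic
perturbation that appears in Jacobsen et al.\ (2009, Theorem~2.1). Let $X$ and $Y$
be non-negative infinitely divisible variables without drift, with L\'evy densities
$x^{-1-\beta}$ and $x^{-1-\beta}+\re x^{-1-\rho}\ge0$ on $(0,\infty)$. Then
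\[
\Lambda_Y(t)-\Lambda_X(t)=\re\big(\rho^{-1}\Gamma(1-\rho)\,t^\rho\big)
\]
is a non-zero solution of (\ref{fe}), so $X$ is not determined. The variable $X$ is
stable, with $\Lambda_X(t)=Ct^\beta$, and has finite moments of all orders in
$[0,\beta)$. Also $F(x)\ge e^{-Ct^\beta}-e^{-tx}$. Choosing $t$ with $tx=2Ct^\beta$,
we obtain (\ref{low}) for all $\gamma\ge\beta/(1-\beta)$, as required.

\subsection{Proof of Step 6}

By L\'evy's theorem both series converge almost surely, so their terms tend to 0.
Symmetrization and the Borel--Cantelli lemma show that $X$ and $Y$ have finite means.

Choose $\delta>0$ so that, on $[0,\delta]$, both $\phi_X$ and $\phi_Y$ are within
$1/2$ of 1 and the characteristic function of the limit has no zeros. Put
$h:=\log\phi_X-\log\phi_Y$. The ratio of the characteristic functions of the partial
sums tends to 1 uniformly on $[0,\delta]$. Its continuous logarithm therefore tends
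to 0:
\begin{equation}\label{inf}
\sum_{j\ge1}\big[h(t/j)-it(b_j-b_j')\big]=0,\qquad0\le t\le\delta .
\end{equation}
Hence $g(t):=h(t)-2h(t/2)$ satisfies $\sum_{j\ge1}g(t/j)=0$. This series converges
absolutely. Indeed,
\[
\log\phi_X(t)-2\log\phi_X(t/2)=E\big(e^{itX/2}-1\big)^2+O(t^2),
\]
the same holds for $Y$, and $\sum_{j\ge1}\min(1,x^2/j^2)\le2|x|$.

Now apply the classical sieve. With $\mu$ the M\"obius function,
\[
0=\sum_{d\mid N!}\mu(d)\sum_{j\ge1}g\Big(\frac t{dj}\Big)
=\sum_{\gcd(j,N!)=1}g(t/j).
\]
So $|g(t)|\le\sum_{j>N}|g(t/j)|$ for every $N$, and $g=0$. Consequently
$h(t)=\lim_l2^lh(2^{-l}t)=it(EX-EY)$. After shifting $Y$ and adjusting the $b_j'$, we
have $\phi_X=\phi_Y$ on $[0,\delta]$. Then (\ref{inf}) gives $\sum(b_j-b'_j)=0$, so we
may take $b'_j=b_j$.

Suppose $\phi_X=\phi_Y$ on $[0,\tau]$. For $0\le t\le2\tau$ we have
$(\phi_X(t)-\phi_Y(t))\Pi(t)=0$, where $\Pi$ is the characteristic function of
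$\sum_{j\ge2}(X_j/j-b_j)$. A sufficiently remote tail of this series has a
characteristic function without zeros on $[0,2\tau]$. By regularity, the finitely
many other factors of $\Pi$ are simultaneously non-zero on a dense set. Thus
$\phi_X=\phi_Y$ on $[0,2\tau]$, and Theorem~3 follows by iteration.

\section{Proofs of Lemmas 1--3}

{\bf Proof of Lemma 1.} For $0<t<T$ define an entire function of exponential type by
\[
A_t(s):=\sum_{j=m}^nj^{-s}\int_{t/j}^th(u)u^{-s-1}\,du .
\]
Integrating (\ref{fe}) against $u^{-s-1}$ over $(0,t)$ gives
\begin{equation}\label{mel}
A_t(s)=D(s)\int_0^th(u)u^{-s-1}\,du,\qquad\re s<0 .
\end{equation}
Fix $t_0\in(0,T)$. By (\ref{mel}) and analytic continuation, $(A_t-A_{t_0})/D$ is
entire for every $t$.

Suppose that $A_{t_0}/D$ is entire. By Lindel\"of's theorem, an entire quotient of
two entire functions of exponential type is of exponential type. By (\ref{mel}), the
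restriction of $A_{t_0}/D$ to $\re s=-1$ is the Fourier transform of the square
integrable function $e^xh(e^x){\bf 1}\{x<\log t_0\}$. By the Paley--Wiener theorem
this function has compact support, so $h=0$ on some interval $[0,\tau]$, $\tau>0$.
Then (\ref{fe}) gives $h(t/m)=0$ for $t\le(m+1)\tau$, $t<T$. Iterating, we get $h=0$
on $[0,T/m)$.

Otherwise $D$ has a zero $\rho$ whose multiplicity exceeds the order $l\ge0$ to which
$A_{t_0}$ vanishes there. Then $A_t(s)=b(s-\rho)^l+O(|s-\rho|^{l+1})$ near $\rho$,
with $b\ne0$ independent of $t$. Differentiate
\[
t^sA_t(s)=\sum_{j=m}^nj^{-s}\int_{1/j}^1h(tu)u^{-s-1}\,du
\]
$l$ times at $s=\rho$. The left-hand side gives $l!\,b\,t^\rho$. The modulus of the
right-hand side is at most a constant, independent of $t$, times
$\max_{u\le t}|h(u)|$. This proves (\ref{growth}).

\medskip
{\bf Proof of Lemma 2.} (i) Let $p\ge\psi$, let $X$ be regular with $E|X|^p<\infty$,
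and let $S_{k,n}(Y)\eqd S_{k,n}(X)$. By independence and Fubini's theorem,
$E|Y|^p<\infty$. On a small interval $[0,T)$ the function
$h:=\log\phi_X-\log\phi_Y$ satisfies (\ref{fe}). The usual expansion of
characteristic functions gives
\[
h(t)=\sum_{1\le l\le p}c_lt^l+o(t^p),\qquad t\downarrow0 .
\]
Substitution in (\ref{fe}) yields $c_lD(l)=0$, so $c_l=0$ and $h(t)=o(t^p)$. Since
every zero $\rho$ has $\re\rho\le p$, inequality (\ref{growth}) is impossible. By
Lemma~1, $\phi_X=\phi_Y$ on some interval $[0,\tau]$, $\tau>0$. For
$0\le t\le(m+1)\tau$ we then have
\[
\big[\phi_X(t/m)-\phi_Y(t/m)\big]\prod_{j=m+1}^n\phi_X(t/j)=0 .
\]
The product is non-zero on a dense set, so $\phi_X=\phi_Y$ on $[0,\tau(m+1)/m]$.
Iteration gives $Y\eqd X$.

(ii) Let $D(\rho)=0$ with $\beta:=\re\rho>p$, and put $h(t):=\re|t|^\rho$, $h(0):=0$.
Then $\sum_jh(t/j)=0$ on $\mathbb R$. It suffices to construct a suitable $X$ for
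which $\phi_Xe^{\varepsilon h}$ is also a characteristic function.

Let $b$ be smooth, even, positive on $(-\frac12,\frac12)$ and zero elsewhere, with
$\int b^2=1$. Then $\omega:=b*b$ is positive on $(-1,1)$ and zero elsewhere. It is the
characteristic function of a variable $Z$ with rapidly decreasing density
$g=\hat b^{\,2}/(2\pi)$, and $g(0)>0$. Let $V>0$ be independent of $Z$, with
$P(V\le x)=\exp(-x^{-\beta})$, and put $X:=VZ$. Then $E|X|^p<\infty$ and
$\phi_X(t)=E\omega(Vt)>0$. Only the event $V\le1/|t|$ contributes to this
expectation, so
\[
|t^l\phi_X^{(l)}(t)|\le C_l\,e^{-|t|^\beta},\qquad t\ne0,\quad l\ge0 .
\]
The density of $X$ is $f(x)=E[g(x/V)/V]$. Restricting this expectation to
$V\ge K(1+|x|)$, with $K$ large and fixed, gives $f(x)\ge c(1+|x|)^{-1-\beta}$ with
$c>0$.

For $0<\varepsilon\le1/2$ put $\Delta:=\phi_X(e^{\varepsilon h}-1)$. Since
$|t^lh^{(l)}(t)|\le C_l|t|^\beta$, the product and chain rules give
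\[
|t^l\Delta^{(l)}(t)|\le C_l\,\varepsilon\,|t|^\beta e^{-|t|^\beta/4},\qquad t\ne0,
\]
with new constants independent of $\varepsilon$. The inverse Fourier transform $R$
of $\Delta$ is real, and $|R|\le C\varepsilon$. Let $\chi$ be smooth, equal to 1 on
$[-1,1]$ and supported in $[-2,2]$. For $|x|\ge1$, split $\Delta(t)$ into
$\Delta(t)\chi(xt)$ and $\Delta(t)(1-\chi(xt))$. The first part contributes
$O(\varepsilon|x|^{-1-\beta})$ to $R(x)$. The second is supported in $|t|\ge1/|x|$,
and its $l$th derivative is $O(\varepsilon|t|^{\beta-l})$. Integrating by parts
$l>\beta+1$ times gives the same bound for its contribution.

Hence $|R|\le f/2$ for small $\varepsilon$. By Fourier inversion and $\Delta(0)=0$,
the function $f+R$ is a positive probability density with finite $p$th absolute
moment and characteristic function $\phi_Xe^{\varepsilon h}\ne\phi_X$. Both
characteristic functions are $O(\exp(-|t|^\beta/2))$. If $p\ge1$, then $\beta>1$, and
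both densities are entire.

\medskip
{\bf Proof of Lemma 3.} (i) By Kronecker's theorem there are real $t_l$ with
$q^{-it_l}\to z_q$ for all primes $q\le n$. Then $D(s+it_l)\to Q(s,z)$ locally
uniformly in $s$. The limit is not identically zero, and Hurwitz's theorem applies.

(ii) Each condition persists when $\sigma$ is slightly increased, so it is enough to
exclude $\psi<\sigma$. Note that $P_\tau(w)=Q(\tau,z)$ with $z_q=w^{v(q)}$. If
$\psi<\sigma$, part (i) shows that $P_\tau(w)\ne0$ for $\tau\ge\sigma$ and $|w|=1$.
Moreover, $m^\tau P_\tau(w)\to w^{v(m)}$ uniformly on the circle as $\tau\to\infty$.
Hence $P_\sigma(-1)$ has the sign of $(-1)^{v(m)}$, and $P_\sigma$ has winding number
$v(m)$ about 0. This excludes (A) and (B). Under (C), $P_\sigma$ is a polynomial of
degree $v(m)\ge1$, so all its zeros lie in the open unit disc. Its constant term is
then smaller than its leading coefficient $m^{-\sigma}$, a contradiction.

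(iii) Pair each multiple $j>n_0$ of $q$ with $j-1$, which exceeds $n_0$ and is not a
multiple of $q$. For $|w|=1$ and $\sigma\ge0$, each pair and each unpaired new term
adds a number with non-negative real part to $P_\sigma(w)$. This requires
$\sigma\ge0$, and (iii) is to be read with that restriction; we have used it only
for $\sigma=1,2$.

\section{Concluding Remarks}

We have found exactly when a finite mean or a finite variance allows a regular
parent to be recovered from one Sukhatme--R\'enyi sum. For maxima the mean fails
only narrowly. By Lemma~2 and the results of Montgomery (1983) and Montgomery and
Vaughan (2001), the least sufficient order is
\[
\psi_{n,n}=1+\Big(\frac4\pi-1+o(1)\Big)\frac{\log\log n}{\log n}.
\]

Regularity cannot be omitted from Theorem~1 for any $k\ge2$. With $g$ and $\omega$ as
in the proof of Lemma~2 and $L$ large, the densities $g(x)$ and $g(x)(1+\cos Lx)$
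have all moments. Their characteristic functions are $\omega(t)$ and
$\omega(t)+\frac12\omega(t-L)+\frac12\omega(t+L)$. Whenever these differ at $t/m$,
both vanish at $t/(m+1)$. So the two parents give $S_{k,n}$ the same law.

The same question can be asked about the mixed statistic $X_{n-k:n-k}+S_{k,n}(X)$ of
Yanev and Chakraborty (2016). For $1\le k\le n-2$ it does not reduce to the linear
equation (\ref{fe}), and we leave it open.

\section*{References}

\noindent Aleksi\'c, D.G., D\v{z}ami\'c, D., Milo\v{s}evi\'c, B., Obradovi\'c, M.,
2026. Extending an order-statistic characterization of the exponential distribution.
arXiv:2607.13302.

\noindent Arnold, B.C. and Villase\~nor, J.A., 2013. Exponential characterizations
motivated by the structure of order statistics in samples of size two. Statist.
Probab. Lett. 83, 596--601.

\noindent Balazard, M. and Vel\'asquez Casta\~n\'on, O., 2009. Sur l'infimum des
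parties r\'eelles des z\'eros des sommes partielles de la fonction z\^eta de Riemann.
arXiv:0902.0923.

\noindent Belomestny, D., 2003. Constraints on distributions imposed by properties
of linear forms. ESAIM Probab. Stat. 7, 313--328.

\noindent Henry, D., 1970. Small solutions of linear autonomous functional
differential equations. J. Differential Equations 8, 494--501.

\noindent Jacobsen, M., Mikosch, T., Rosi\'nski, J., Samorodnitsky, G., 2009. Inverse
problems for regular variation of linear filters, a cancellation property for
$\sigma$-finite measures and identification of stable laws. Ann. Appl. Probab. 19,
210--242.

\noindent Jessen, B. and Tornehave, H., 1945. Mean motions and zeros of almost
periodic functions. Acta Math. 77, 137--279.

\noindent Kagan, A.M., Linnik, Yu.V., Rao, C.R., 1973. Characterization Problems in
Mathematical Statistics. Wiley, New York.

\noindent Milo\v{s}evi\'c, B. and Obradovi\'c, M., 2016. Some characterizations of
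the exponential distribution based on order statistics. Appl. Anal. Discrete Math.
10, 394--407.

\noindent Montgomery, H.L., 1983. Zeros of approximations to the zeta function. In:
Studies in Pure Mathematics: To the Memory of Paul Tur\'an. Birkh\"auser, Basel,
497--506.

\noindent Montgomery, H.L. and Vaughan, R.C., 2001. Mean values of multiplicative
functions. Period. Math. Hungar. 43, 199--214.

\noindent Mora, G., 2013. Accumulation points of the sets of real parts of zeros of
the partial sums of the Riemann zeta function. arXiv:1311.5171.

\noindent Platt, D.J. and Trudgian, T.S., 2016. Zeroes of partial sums of the
zeta-function. LMS J. Comput. Math. 19, 37--41.

\noindent Tur\'an, P., 1948. On some approximative Dirichlet-polynomials in the
theory of the zeta-function of Riemann. Danske Vid. Selsk. Mat.-Fys. Medd. 24(17),
1--36.

\noindent Yanev, G.P. and Chakraborty, S., 2016. A characterization of exponential
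distribution and the Sukhatme--R\'enyi decomposition of exponential maxima. Statist.
Probab. Lett. 110, 94--102.

\end{document}
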